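# The Noise Threshold of Subspace Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace splitting asks which of $K$ known subspaces produced each of the $d$ entries of a vector. For generic noiseless data, Pimentel-Alarcón and Pimentel-Alarcón showed that each subspace needs only one more entry than its dimension. We determine how much noise this conclusion withstands, allowing unequal dimensions, unequal class sizes, and outliers. For isotropic signals the critical noise level is $1/\max\{d,\Gamma\}$, where $\Gamma$ is an explicit maximum over groups of subspaces. Unless one subspace holds nearly all entries, our upper and lower bounds agree up to a factor polynomial in $K$ and $\log d$. When $\Gamma\ge d^3$, they agree up to a factor independent of $d$. For $K$ subspaces of dimension $r$ with $n$ entries each, the transition is at $\log(1/\sigma)\sim\max\{\log d,\ n\log K/(n-r)\}$.

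## 1 Introduction

Most low-dimensional models assign a whole data vector to one subspace. They do not describe a vector assembled from several sources, such as the ratings of a shared account. The *mixed-features vectors* of [1] address this by letting each entry come from its own subspace, and *subspace splitting* (SS) is the problem of recovering the assignment. The main theorem of [1] says that generic noiseless SS is well-posed exactly when every subspace has more entries than its dimension.

That theorem rests on the fact that a wrong assignment never fits exactly. However, there are exponentially many wrong assignments, and some fit extremely well. The noisy extension in [1] gives neither a rate nor a converse, so it leaves open how accurate the data must be, and how much additional entries help.

This paper answers both questions. We give (i) an estimator that recovers every label below an explicit noise level, without knowing the class sizes, and (ii) a converse for all estimators, even those that know the sizes. Both are non-asymptotic, and the noiseless guarantee of [1] is the case $\sigma=0$.

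## 2 Problem Statement and Fundamental Theory

We are given subspaces $\mathbb U^1,\dots,\mathbb U^K\subset\mathbb R^d$ of dimensions $r_k\ge1$. The partition $\Omega=(\Omega_0,\dots,\Omega_K)$ of $[d]$ is unknown. A subscript $S\subset[d]$ denotes restriction to the coordinates in $S$. The vector $x$ satisfies $x_{\Omega_k}\in\mathbb U^k_{\Omega_k}$ for $k\ge1$, and $\Omega_0$ holds outliers. We observe $y=x+\epsilon$ and must recover $\Omega$. Missing coordinates are deleted, so $d$ and our assumptions refer to the observed entries.

Let $n_k=|\Omega_k|$, and call $s_k=n_k-r_k$ the *surplus* of class $k\ge1$. We always assume $s_k\ge1$, which is the condition of [1].

**A1** The subspaces are independent and uniformly distributed on their Grassmannians.

**A2** Given the subspaces, the pieces $x_{\Omega_k}$ are independent. For $k\ge1$, the piece $x_{\Omega_k}$ has a uniform direction in $\mathbb U^k_{\Omega_k}$ and an independent $\chi_{n_k}$ length. The outliers are i.i.d. $\mathcal N(0,1)$. The noise $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of everything else, and $\sigma\le1$.

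**A1** is the assumption of [1]. **A2** is the isotropic case of their genericity assumption. It is normalized so that $x\sim\mathcal N(0,I_d)$ for every partition, so magnitudes alone reveal no labels.

For $T\subset[K]$, write $n_T=\sum_{k\in T}n_k$ and $s_T=\sum_{k\in T}s_k$. Define
$$M_T=\frac{(n_0+n_T)!}{n_0!\prod_{k\in T}n_k!},\qquad \Gamma=\max_{T\neq\emptyset}M_T^{1/s_T},\qquad N=d-\max_{k\ge1}n_k .$$
Here $M_T$ counts the ways to reshuffle entries among the outliers and the classes in $T$. The exponent $s_T$ counts the linear constraints available to detect such a reshuffle.

**Theorem 1.** *Assume **A1** and **A2**. There is an absolute constant $C$ such that the following hold for all $\delta\in(0,1/2]$.*

*(i) Let $\lambda\ge d$. Put $L=1$ if $\lambda\ge d^3$, and $L=\log(ed)$ otherwise. If*
$$\sigma\lambda\le\Big(\frac{\delta}{KL}\Big)^{C},$$
*then one estimator, tuned only by $\lambda$ and $\delta$, recovers any given partition with $\Gamma\le\lambda$ with probability at least $1-\delta$.*

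*(ii) Let $\Omega$ be uniform among the partitions with known sizes $n_0,\dots,n_K$. If*
$$\sigma\max\{\Gamma,\ N/K\}\ge\delta^{-C},$$
*then every estimator recovers $\Omega$ with probability at most $\delta$.*

Take $\lambda=\max\{d,\Gamma\}$ and fix $\delta$. If $N$ is a constant fraction of $d$, or if $\Gamma\ge d$, the critical noise level is $1/\lambda$ up to a factor $(K\log d)^{O(1)}$. If $\Gamma\ge d^3$, the factor is $K^{O(1)}$. The bounds need not match when one subspace holds nearly all entries and $\Gamma<d$.

**Example 1.** *Take three classes of $n$ entries and no outliers. If the surpluses are $(1,n/2,n/2)$, then $\Gamma=O(1)$, and the threshold is $1/d$ up to logarithms. If they are $(1,1,n/2)$, the group $T=\{1,2\}$ lowers the threshold to order $n^{1/4}2^{-n}$, although the total surplus is still linear in $d$.*

**Remark 1.** *Set $\sigma=0$, $\lambda=(K+1)^d$, and $\delta=2^{-j}$ for $j=1,2,\dots$ By Borel–Cantelli, the estimates eventually equal $\Omega$ almost surely. Null sets are preserved under absolute continuity. This gives the sufficiency part of [1, Theorem 1] for all absolutely continuous signal and outlier laws.*

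Two lemmas drive the proof. The first quantifies how well a wrong set can fit. Compare $S=\Omega_k$ with a set $S'$ of size $r_k+s'$, where $s'\ge1$. Write
$$I=S\cap S',\quad A=S\setminus S',\quad B=S'\setminus S,\quad a=|A|,\quad b=|B|,$$
$$g=\min\{b,s'\},\qquad \ell=\min\{a,s_k\}.$$
Passing from $S$ to $S'$ gains $g$ constraints and loses $\ell$, and $g-\ell=s'-s_k$. Call $S'$ *anchored* if $|I|\ge r_k$. An anchored set has $(g,\ell)=(b,a)$. An unanchored set has $(g,\ell)=(s',s_k)$ and $g<b$.

**Lemma 1.** *Assume **A1** and **A2**, and let $b\ge1$. If $S'$ is anchored, let $\kappa\in(0,1/2]$ and $p=g-\kappa$. Otherwise let $\kappa=1$ and $p=g$. Put $D=\operatorname{dist}(x_{S'},\mathbb U^k_{S'})$. There is a function $\Phi$ of $x_{S'}$ alone such that*
$$\mathbb P(D\le t\sqrt g\mid x)\le \Phi\,t^p\quad\text{for all }t>0,\qquad \mathbb E\Phi\le C^{g+\ell}\kappa^{-4}.$$

The second bounds the information carried by each class. Let $Q$ be the law under which **A1** holds and $y\sim\mathcal N(0,(1+\sigma^2)I)$ is independent of the subspaces.

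**Lemma 2.** *Assume **A1** and **A2**, with $\sigma>0$. The data have density $\prod_{k\ge1}\Lambda_k(\Omega_k)$ with respect to $Q$, where $\Lambda_k(S)$ depends only on $(y_S,\mathbb U^k_S)$ and $\mathbb E_Q\Lambda_k(\Omega_k)^2\le(C/\sigma)^{s_k}$.*

For equal classes, Theorem 1 takes a simple form.

**Corollary 1.** *Fix $K\ge2$ and $\gamma\in(0,1)$. Let $n_0=0$, $n_k=n\to\infty$, and $s_k=s$, where $s$ may depend on $n$. Put $H=\max\{\log d,(n/s)\log K\}$. The optimal success probability tends to $1$ if $\sigma\le e^{-(1+\gamma)H}$, and to $0$ if $\sigma\ge e^{-(1-\gamma)H}$. For $s=1$, it tends to $1$ or $0$ according as $\sigma K^n n^{-(K-1)/(2K)}$ tends to $0$ or $\infty$.*

Thus a surplus of order $n/\log n$ is necessary and sufficient to tolerate inverse-polynomial noise.

We also obtain bounds, less tight, for signals generated from coefficients, as in the experiments of [1]. Replace **A2** with:

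**A2'** The subspaces have observed bases $U^k$ with i.i.d. $\mathcal N(0,1)$ entries, and $x_{\Omega_k}=U^k_{\Omega_k}\theta^k$. Outliers and noise are as in **A2**.

**Theorem 2.** *Assume **A2'**.*

*(i) For any fixed coefficients with $\|\theta^k\|\ge1/2$, and any known $\varphi\ge\max_k n_k/s_k$, Theorem 1(i) holds with $\sigma\sqrt\varphi$ in place of $\sigma$.*

*(ii) Let the $\theta^k\sim\mathcal N(0,I/r_k)$ be independent, and let $\Omega$ be uniform with known sizes. For every $T$ with $M_T>1$, every estimator succeeds with probability at most*
$$\frac{\log2+s_T\log(2/\sigma)+\frac12\sum_{k\in T}r_k}{\log M_T}.$$

For the sizes of Corollary 1 with $s=o(n/\log n)$, the value of $\log(1/\sigma)$ required in this model lies asymptotically between $(n/s)(\log K-\frac12)$ and $(n/s)\log K$. Appendix A contains the proofs.

## 3 Related Work

The closest work is [1], and our Lemma 1 is a quantitative form of their Lemma 2. Homomorphic sensing [2] studies unique recovery under an unknown linear map from a finite family, for generic subspaces.

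Mixed linear regression is the analogue of SS in which all classes share one basis. Known results include minimax coefficient estimation for two components [3] and polynomial-time learning from polynomially many samples [4]. These do not address exact labels at small surplus. For one subspace, Compton and Schramm [5] study the computational gap above the noiseless bound of $r+1$ inliers. Song, Zadik and Bruna [6] solve real phase retrieval from $r+1$ samples under exponentially small noise.

Noise thresholds for exact recovery are known in shuffled regression [7, 8]. The sufficient condition of [7] also deteriorates as the dimension approaches the sample size, and the sharp threshold of [8] assumes sublinear dimension.

We borrow several ideas. Describing a subspace by parity checks follows Candès and Tao [9]. Exhaustive search with a union bound over overlaps follows Wainwright [10]. Obtaining one necessary condition per subset, by revealing its complement, is the multiple-access argument used in support recovery [11].

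## 4 Motivating Applications

**Shared accounts and metagenomics.** In these applications of [1], sources contribute very different numbers of entries. Example 1 shows that total surplus is a poor guide to reliability, because two thinly sampled sources can dictate the precision required of the whole vector.

**Robust learning.** Outliers enter every $M_T$. Adding $n$ outliers to the first case of Example 1 raises $\Gamma$ from a constant to at least $\binom{2n}{n}$. A single thinly sampled source then becomes the bottleneck.

## 5 Subspace Splitting Algorithm

Let $C_1$ be a sufficiently large absolute constant, and set
$$\omega=C_1KL/\delta,\qquad t=\omega^{-28}/\lambda,\qquad \operatorname{res}_k(S)=\operatorname{dist}(y_S,\mathbb U^k_S)^2 .$$
The hypothesis of Theorem 1(i), with $C$ large, gives $\sigma\le t/\omega$.

Call $S$ *consistent* with class $k$ if $|S|>r_k$, if $\operatorname{res}_k(S)\le t^2(|S|-r_k)$, and if
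$$\operatorname{res}_k(S)-\operatorname{res}_k(I)\le t^2|S\setminus I|\log(ed)\quad\text{for all }I\subset S\text{ with }|I|\ge r_k .$$
A partition $\Omega'$ is consistent if $\Omega'_k$ is consistent with class $k$ for every $k\ge1$. Among consistent partitions with $\Gamma(\Omega')\le\lambda$, the estimator returns one that maximizes
$$\operatorname{score}(\Omega')=\frac{(\omega^{14}\lambda)^{s'_1+\dots+s'_K}}{M_{[K]}(\Omega')},$$
where $s'_k$ are the surpluses of $\Omega'$. The score rewards verified constraints and penalizes class sizes that offer many chances for an accidental fit. The search is exhaustive and takes exponential time.

For a competitor $\Omega'$, let $g_k,\ell_k$ compare $\Omega_k$ with $\Omega'_k$. When discussing whole partitions, write $g=\sum_k g_k$, $\ell=\sum_k\ell_k$, and $h=g+\ell$. Let $g_{\rm an}$ and $\ell_{\rm an}$ be the corresponding sums over anchored classes.

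**Lemma 3.** *Under the hypotheses of Theorem 1(i):*

*(a) The true partition is consistent with probability at least $1-CK/\omega$.*

*(b) A fixed $\Omega'$ with positive surpluses is consistent with probability at most $C^h\,t^g\log^{5g_{\rm an}}(1/t)$.*

*(c) Let $\lambda<d^3$. With probability at least $1-CK/\omega$, no class $k$ has a consistent set $S'$ with $b\ge1$, $a\le\omega b$, and $\omega(a+b)\le s_k$.*

## Broader Impact

These results help distinguish failures of an algorithm from cases where the data do not determine the labels. We have not optimized the constants. Efficient recovery near the threshold remains open, as do matching bounds for one dominant subspace and the exact exponent under **A2'**.

## A Proofs

We prove the lemmas first, and then the theorems and the corollary. The positive absolute constants $c,C$ may change between lines and do not depend on $C_1$. Gaussian matrices have i.i.d. $\mathcal N(0,1)$ entries. We use four standard facts.

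**F1** (Stirling's formula and [12]). For $p\ge0$, we have $(c(j+p))^{p/2}\le\mathbb E\chi_j^p\le(C(j+p))^{p/2}$. For $0<\kappa\le1$ and $0\le p\le j-\kappa$, we have $\mathbb E\chi_j^{-p}\le C^{p+1}\kappa^{-1}j^{-p/2}$. The operator norm of an $i\times j$ Gaussian matrix has $p$-th moment at most $(C(i+j+p))^{p/2}$.

**F2** ([13] and a net argument). Let $\mathsf B_{j,m}$ be the length of the projection of a unit vector onto a uniform $j$-dimensional subspace of $\mathbb R^m$. Then $\mathbb P(\mathsf B_{j,m}\le t)\le(Ct\sqrt{m/j})^p$ for $0\le p\le j$. With probability at least $1-C^ie^{-cj}$, this projection multiplies all squared lengths in a fixed $i$-dimensional subspace by factors in $[j/(2m),\,2j/m]$.

**F3** (Anderson [14]). If $u$ is a centered Gaussian vector and $f$ is even and convex, then $\mathbb P(f(u+\gamma\mu)\le t)$ is nonincreasing in $\gamma\ge0$, for every vector $\mu$.

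**F4** ([15, §3.2]). Let $W=U^\top U$ for an $(r+s)\times r$ Gaussian matrix $U$. If $O$ is an independent $r\times j$ matrix with orthonormal columns, then $(O^\top W^{-1}O)^{-1}$ is standard Wishart with $s+j$ degrees of freedom. Also, $\det W$ is distributed as a product of independent variables $\chi^2_{s+1},\dots,\chi^2_{s+r}$.

When the class is fixed, we drop the index $k$. Let $\mathbb V_S$ be the orthogonal complement of $\mathbb U_S$ in $\mathbb R^S$, viewed inside $\mathbb R^d$. These spaces increase with $S$ and almost surely have dimension $(|S|-r)_+$. The quantity $\operatorname{res}(S)$ is the squared length of the projection of $y$ onto $\mathbb V_S$.

### Proof of Lemma 1

Put $n'=|S'|$ and $m=s+b=s'+a$. Let $\alpha,\beta,\iota,\rho,\rho'$ be the norms of $x_A,x_B,x_I,x_S,x_{S'}$. Hats denote normalized vectors. Note that $p\le s'$ and $p\le b-\kappa$.

If $I=\emptyset$, then $\mathbb U_{S'}$ is independent of $x$, so $D=\rho'\mathsf B_{s',n'}$. By F1 and F2, the choice $\Phi=(C\sqrt{n'}/\rho')^g$ works. Now assume $I\ne\emptyset$.

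*Step 1: parity checks given $x$.* Write $\mathbb U_{S\cup B}=\ker[F,G]$, where $F$ and $G$ are Gaussian of sizes $m\times n$ and $m\times b$. Let $P$ project onto the column span of $G$. Then $\mathbb U_S=\ker(P^\perp F)$, and $\mathbb U_{S\cup B}$ is determined by $(\mathbb U_S,PF,G)$.

The pair $(\mathbb U_S,x)$ is independent of $(PF,G)$. Given $x$, rotation invariance makes $\mathbb U_S$ uniform among the $r$-dimensional subspaces containing $x_S$. We may therefore draw $F,G$ independently of $x$ and replace $P^\perp F$ by $P^\perp F-P^\perp F\hat x_S\hat x_S^\top$. So, given $x$, the subspace $\mathbb U_{S\cup B}$ is distributed as the kernel of
$$Z=[\,Y+q\hat x_S^\top,\ G\,].$$
Here $q=PF\hat x_S$ is standard Gaussian in the span of $G$. The matrix $Y=F-F\hat x_S\hat x_S^\top$ is independent of $(q,G)$. We condition on $x$ through Step 3.

*Step 2: reduction to two vectors.* Let $w=G\hat x_B$ and $\xi=Zx_{S\cup B}=\rho q+\beta w$. Some $u\in\ker Z$ has $\|x_{S'}-u_{S'}\|=D$. Since $\xi=Z(x_{S\cup B}-u)$,
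$$\operatorname{dist}(\xi,Z\mathbb R^A)\le\|Z\|D .$$

If $a\ge1$, then $Z\mathbb R^A$ is spanned by $a-1$ independent standard Gaussian vectors together with
$$\zeta=Z\hat x_A=(\alpha q+\iota f)/\rho .$$
The vector $f\sim\mathcal N(0,I_m)$ is the image under $Y$ of a unit vector in $\operatorname{span}(x_I,x_A)$ orthogonal to $x_S$. Let $\Theta$ be the area of the parallelogram spanned by $\xi$ and $\zeta$. The distance above equals $\mathsf B\Theta/\|\zeta\|$, with $\mathsf B=\mathsf B_{s',m-1}$.

If $a=0$, take an independent Gaussian $f$ and put $\zeta=f$ and $\mathsf B=1$. The same expression is then a lower bound on the distance.

Let $\tau^2=\|w\|^2+\|q\|^2+\|f\|^2$. Let $X=\|Y'\|+\|G'\|$, where $Y'$ is $Y$ restricted to $\{x_I,x_A\}^\perp$ and $G'$ is $G$ restricted to $x_B^\perp$. Then $\|\zeta\|\le\tau$ and $\|Z\|\le X+2\tau$, so
$$D\ge\frac{\mathsf B\,(\Theta/\tau^2)}{X/\tau+2}.$$

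The variables $\mathsf B,X,\tau,\Theta/\tau^2$ are independent, for three reasons.

- Left rotation invariance of $Y'$ makes $\mathsf B$ independent of $(G,q,f,\|Y'\|)$.
- Given $(G,Y')$, the law of the Gram matrix of $(w,q,f)$ depends only on $\|w\|$. This Gram matrix is therefore independent of $X$.
- The Gram matrix can be realized with independent $w=\chi_me_1$, $q\sim\mathcal N(0,I_b)\oplus0$, and $f\sim\mathcal N(0,I_m)$. Since $\Theta$ is homogeneous of degree two, $\tau\sim\chi_{2m+b}$ is independent of $\Theta/\tau^2$.

Independence and Jensen's inequality give
$$\mathbb E(\Theta/\tau^2)^{-p}=\mathbb E\Theta^{-p}/\mathbb E\tau^{-2p}\le(3m)^p\,\mathbb E\Theta^{-p}.$$
By F1, $\mathbb E(X/\tau+2)^p\le C^g((n+b)/m)^{p/2}$. Applying F2 to $\mathsf B$ yields
$$\mathbb P(D\le t\sqrt g\mid x)\le C^gt^p\Big(\frac{gm^2(n+b)}{s'}\Big)^{p/2}\mathbb E[\Theta^{-p}\mid x].\tag{1}$$

*Step 3: removing the dependence on $x_A$.* Use the realization above. Given $\|w\|$, the rows of $[\xi,\zeta]$ are independent Gaussians. Only the first row $u$ depends on $\|w\|$, through its mean $(\beta\|w\|,0)$. If $J$ is the $2\times2$ Gram matrix of the two columns with that row deleted, then
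$$\Theta^2=\det J+u^\top\operatorname{adj}(J)\,u .$$
This is even and convex in $u$. By F3, replacing $\|w\|\sim\chi_m$ with $\chi_b$ makes $\Theta$ stochastically smaller. By rotation invariance, we may then take $w\sim\mathcal N(0,I_b)\oplus0$.

In each of the first $b$ coordinates, $\xi$ now has variance $\rho'^2+\alpha^2$, $\zeta$ has variance $1$, and their covariance is $\alpha$. So $\zeta$ has conditional variance $\rho'^2/(\rho'^2+\alpha^2)$ given $\xi$. In the last $s$ coordinates, $\xi$ vanishes and $\zeta$ has variance $\iota^2/\rho^2\ge\iota^2/(\rho'^2+\alpha^2)$. Hence $\Theta$ stochastically dominates $\chi_bV$, where
$$V^2=\rho'^2\chi^2_{b-1}+\iota^2\chi_s^2$$
and the three $\chi$ variables are independent. By (1) and F1, we may take
$$\Phi=C^g\kappa^{-1}\Big(\frac{gm^2(n+b)}{bs'}\Big)^{p/2}\mathbb E[V^{-p}\mid x],$$
which depends only on $x_{S'}$.

*Step 4: averaging over $x$.* We claim that
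$$\mathbb EV^{-p}\le C^{g+\ell}\kappa^{-3}(n'm)^{-p/2}.$$
The norms $\iota\sim\chi_{|I|}$ and $\beta\sim\chi_b$ are independent. If $|I|\ge b$, the claim follows from F1, using $V\ge\iota\chi_{m-1}$, $|I|\ge n'/2$, and $m-1\ge b$.

If $1\le|I|<b$, use
$$V^p\ge(\beta\chi_{b-1})^{p-p/b}(\iota\chi_s)^{p/b}.\tag{2}$$
We have $b-1-(p-p/b)\ge\kappa/2$, $(1-p/b)^{-1}\le1+p/\kappa$, and $b^{1/b}\le2$. So F1 gives $\mathbb EV^{-p}\le C^g\kappa^{-3}b^{-p}$. In this case $s\le g+\ell$, because either $s=\ell$, or $S'$ is anchored and $s<|I|+a<g+\ell$. The claim follows from $n'm\le2b^2(1+s/b)$ and $(1+s/b)^{p}\le e^s$.

We conclude that
$$\mathbb E\Phi\le C^{g+\ell}\kappa^{-4}\Big(\frac{gm}{bs'}\cdot\frac{n+b}{n'}\Big)^{p/2}.$$
Finally,
$$\frac{gm}{bs'}=1+\frac{\ell}{\max\{b,s'\}},\qquad \frac{n+b}{n'}=1+\frac a{n'}\le2+\frac\ell{n'}.\tag{3}$$
Each of these, raised to the power $p/2$, is at most $C^{g+\ell}$. ∎

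### Proof of Lemma 2

Given the subspaces, the pieces of $y$ are independent, and the outliers have the same law as under $Q$. Fix $S=\Omega_k$, and let $y_\parallel$ be the projection of $y_S$ onto $\mathbb U_S$. The law of $x_S$ has density $\|x_S\|^s/\mathbb E\chi_r^s$ with respect to a standard Gaussian vector $z$ in $\mathbb U_S$. Therefore
$$\Lambda(S)=\psi(\|y_\parallel\|)\cdot(1+\sigma^{-2})^{s/2}\exp\Big(-\frac{\operatorname{res}(S)}{2\sigma^2(1+\sigma^2)}\Big),\tag{4}$$
where
$$\psi(\|y_\parallel\|)\,\mathbb E\chi_r^s=\mathbb E\big[\|z\|^s\mid z+\epsilon_\parallel=y_\parallel\big]=\mathbb E_z\Big\|\frac{y_\parallel}{1+\sigma^2}+\frac{\sigma z}{\sqrt{1+\sigma^2}}\Big\|^s .$$

The two factors in (4) are independent under $Q$. By Jensen's inequality and F1,
$$\mathbb E_Q\psi^2\le\mathbb E\chi_r^{2s}/(\mathbb E\chi_r^s)^2\le C^s .$$
The second factor has mean one and is at most $(\sqrt2/\sigma)^s$, so its second moment is at most $(\sqrt2/\sigma)^s$. ∎

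For later use, note that $(\rho,\gamma)\mapsto\mathbb E\|\rho e+\gamma z\|^s$, for a unit vector $e$, is even and convex in each argument and homogeneous of degree $s$. Hence
$$\psi\text{ is nondecreasing, and }\psi(\vartheta\rho)\ge\vartheta^s\psi(\rho)\text{ for }0\le\vartheta\le1.\tag{5}$$

### Proof of Lemma 3

(a) For $S=\Omega_k$, we have $\operatorname{res}(S)\sim\sigma^2\chi_s^2$. By Markov's inequality, the first residual test fails with probability at most $\omega^{-2}$. For $I\subset S$ with $|I|\ge r$ and $|S\setminus I|=j$, the difference $\operatorname{res}(S)-\operatorname{res}(I)$ is distributed as $\sigma^2\chi_j^2$. By Chernoff's bound, the remaining tests fail with total probability at most
$$\sum_{j\ge1}\big(\sqrt2\,d\,(ed)^{-\omega^2/4}\big)^j\le C/\omega .$$
Now sum over $k$.

(b) Consider each class with $g_k\ge1$, and put $S'=\Omega'_k$. Let $\Pi_k$ project onto the orthogonal complement of $\mathbb V_I$ in $\mathbb V_{S'}$. It has rank $g_k$. Since $x\perp\mathbb V_I$, we have $\|\Pi_kx\|=D_k$.

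Consistency gives $\|\Pi_ky\|^2\le t^2g_kL_k$, where $L_k=\log(ed)$ for anchored classes and $L_k=1$ otherwise. Thus
$$D_k\le t_k\sqrt{g_k},\qquad t_k=t\sqrt{L_k}+\|\Pi_k\epsilon\|/\sqrt{g_k}.$$
The sets $\Omega'_k$ are disjoint. So the variables $\|\Pi_k\epsilon\|\sim\sigma\chi_{g_k}$ are independent of each other, of $x$, and of the subspaces. The functions $\Phi_k(x_{\Omega'_k})$ are also independent, because $x$ has independent entries.

The subspaces are independent given $x$. Lemma 1 therefore bounds the probability of consistency by
$$\prod_k\mathbb E\Phi_k\,\mathbb Et_k^{p_k}\le\prod_kC^{g_k+\ell_k}\kappa_k^{-4}\big(t\sqrt{L_k}\big)^{p_k}.$$
For anchored classes choose $\kappa_k=1/\log(1/t)$, so that $t^{-\kappa_k}=e$. The claim follows from $\log(ed)\le\log(1/t)$.

(c) Here $\omega\ge C_1\log(ed)$. Fix $k$, and let $J=A\cup B$ and $j=a+b\le s/\omega$. Let $\Pi$ project onto $\mathbb V_{S\cup B}$, which is uniform in $\mathbb R^{S\cup B}$ and has dimension at least $\omega j$. Put $\gamma=(s+b)/(n+b)$. By F2,
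$$\tfrac\gamma2\|z\|^2\le\|\Pi z\|^2\le2\gamma\|z\|^2\qquad(z\in\mathbb R^J)$$
holds for all such $J$, except with probability $\sum_{j\ge1}(Cde^{-c\omega})^j\le C/\omega$.

Inside $\mathbb V_{S\cup B}$, the orthogonal complements of $\mathbb V_I,\mathbb V_S,\mathbb V_{S'}$ are $\Pi\mathbb R^J,\Pi\mathbb R^B,\Pi\mathbb R^A$, respectively. Write the projection of $y$ onto $\Pi\mathbb R^J$ as $\Pi z$, with $z\in\mathbb R^J$. Then
$$\operatorname{res}(S)-\operatorname{res}(I)=\operatorname{dist}(\Pi z,\Pi\mathbb R^B)^2\ge\tfrac\gamma2\|z_A\|^2,$$
and likewise $\operatorname{res}(S')-\operatorname{res}(I)\ge\frac\gamma2\|z_B\|^2$. If $S$ and $S'$ are both consistent and $a\le\omega b$, it follows that
$$\operatorname{res}(S\cup B)-\operatorname{res}(S)\le\|\Pi z\|^2\le4t^2j\log(ed)\le(\omega t)^2b .$$

This last event does not involve $A$. Apply the argument of (b) to the single anchored set $S\cup B$, with $\omega$ in place of $\sqrt{L_k}$. The event has probability at most $(C\omega^5t)^b$. Since $dt\le\omega^{-28}$, the sum over nonempty $B$ is at most $C/\omega$. Sum over $k$ and use (a). ∎

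### Proof of Theorem 1(i)

Suppose $\Omega$ is consistent. An error requires a consistent $\Omega'\ne\Omega$ with $\Gamma(\Omega')\le\lambda$ and $\operatorname{score}(\Omega')\ge\operatorname{score}(\Omega)$. Every such competitor has $h\ge1$.

Let $T$ be its set of unanchored classes, and call $T\cup\{0\}$ the *pool*. In passing from $\Omega$ to $\Omega'$, suppose that $u$ entries enter the pool, $v$ entries leave it, and $z$ entries move between anchored classes. Then
$$\ell_{\rm an}=u+z,\qquad g_{\rm an}=v+z .$$
The *type* of the competitor is $((g_k,\ell_k)_k,T,u)$. It determines $v$, $z$, and the sizes of $\Omega'$. There are at most $(8K)^h$ types with a given $h$.

Fix a type. Let $F$ count the competitors $\Omega'$ of this type for a given $\Omega$. Let $F'$ count the possible $\Omega$ for a given $\Omega'$. Double counting gives $M_{[K]}(\Omega)F=M_{[K]}(\Omega')F'$. The score comparison then gives $F\le(\omega^{14}\lambda)^{g-\ell}F'$, so
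$$Ft^g=\omega^{-28g}F\lambda^{-g}\le\omega^{-14h}F'\lambda^{-\ell}.\tag{6}$$
We may thus count in whichever direction is cheaper.

Let $\nu$ and $\nu'=\nu+u-v$ be the numbers of entries in the old and new pools. To specify one partition from the other, choose the moving entries, choose their destinations among the anchored classes, and partition the resulting pool. This gives
$$F\le K^hd^{z+u}\binom\nu vM_T(\Omega'),\qquad F'\le K^hd^{z+v}\binom{\nu'}uM_T(\Omega).\tag{7}$$
Both partitions have $\Gamma\le\lambda$, so
$$M_T(\Omega')\le\lambda^{g-g_{\rm an}},\qquad M_T(\Omega)\le\lambda^{\ell-\ell_{\rm an}}.\tag{8}$$

We will show that every type not excluded by Lemma 3(c) satisfies
$$\Psi:=Ft^g\log^{5g_{\rm an}}(1/t)\le\omega^{-h}.\tag{9}$$
Lemma 3 then bounds the error probability by $CK/\omega+\sum_{h\ge1}(CK/\omega)^h$, which is at most $\delta$ for large $C_1$.

*Case 1: $\lambda\ge d^3$.* For large $C_1$, we have $\log^5(1/t)\le\omega\lambda^{1/3}$. Hence $d^2\log^5(1/t)\le\omega\lambda$.

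If $u\ge v$, then $g_{\rm an}\le\ell_{\rm an}$ and $z+u+v\le2\ell_{\rm an}$. By (7) and (8), $F'\log^{5g_{\rm an}}(1/t)\le\omega^{2h}\lambda^\ell$. Now (6) gives (9).

If $u<v$, then $z+u+v\le2g_{\rm an}$, and the same argument for $F$ gives $\Psi\le\omega^{2h-28g}$. It suffices to show $\ell\le2g$. If $\ell>g$, the outlier class grows, and the other classes shrink by at most $\ell$ entries in total. The score comparison gives
$$d^{3(\ell-g)}\le\frac{M_{[K]}(\Omega)}{M_{[K]}(\Omega')}=\prod_{k\ge0}\frac{n'_k!}{n_k!}\le d^\ell .$$
So $\ell\le3g/2$, and (9) follows.

*Case 2: $\lambda<d^3$.* Now $\log(1/t)$, $\log_2\lambda$, and $\log(d+1)$ are at most $\omega$. It suffices to show $Ft^g\le\omega^{-6h}$.

Let $R$ be the set of anchored classes with $s_k<\omega(g_k+\ell_k)$. By Lemma 3(c), we may assume that every other anchored class has $g_k\le\ell_k/\omega$. Since $s_k=\ell_k$ on $T$, we have $s_{T\cup R}\le\omega h$. Hence
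$$2^{\min\{\nu,n_R\}}\le\binom{\nu+n_R}{\nu}\le M_{T\cup R}(\Omega)\le\lambda^{\omega h},$$
so $\min\{\nu,n_R\}\le\omega^2h$. We will use that a set of at most $2\omega^2h$ elements has at most $(2e\omega^2)^h\le\omega^{3h}$ subsets of size at most $h$.

*Case 2a: $n_R\le\omega^2h$.* In the bound for $F'$, the factor $d^v$ chooses the entries of the anchored classes of $\Omega'$ that came from the pool. Those in classes of $R$ lie in a set of at most $n_R+h$ entries. The others number at most $h/\omega$. So $d^v$ can be replaced by
$$\omega^{3h}(d+1)^{h/\omega}\le\omega^{4h}.$$
Using $\binom{\nu'}u\le d^u$, $d\le\lambda$, and (8), we get $F'\le\omega^{5h}\lambda^\ell$. Then (6) gives $Ft^g\le\omega^{-9h}$.

*Case 2b: $\nu\le\omega^2h$.* Then $\nu'\le2\omega^2h$, so both binomials in (7) are at most $\omega^{3h}$.

The numbers $M_T(\Omega)$ and $M_T(\Omega')$ are within a factor $\omega^{4h}$ of each other. To see this, partition either pool by first choosing and labeling the entries in excess of the sizes $\min\{n_k,n'_k\}$. There are at most $h$ such entries, giving at most $\omega^{3h}(K+1)^h$ choices. The remaining multinomial coefficient is at most that of the other pool, since multinomial coefficients increase in each argument.

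Exchanging the two multinomials in (7) and applying (8) gives
$$F\le\omega^{8h}\lambda^\ell,\qquad F'\le\omega^{8h}\lambda^g .$$
Use the first bound in (6) if $\ell\le g$, and the second if $\ell>g$. In both cases $Ft^g\le\omega^{-6h}$. ∎

### Proof of Theorem 1(ii)

*Reshuffling a group.* Let $T$ attain $\Gamma$, and reveal $\Omega_k$ for all $k\in[K]\setminus T$. There remain $M_T$ equally likely partitions. Let $Q'$ be $Q$ reweighted by the factors $\Lambda_k(\Omega_k)$ of the revealed classes. These factors are independent under $Q$ of the remaining coordinates and of the subspaces in $T$.

By Lemma 2, each remaining hypothesis has a density with respect to $Q'$ whose second moment is at most $(C/\sigma)^{s_T}$. Two applications of Cauchy–Schwarz bound the success probability of any estimator $\hat\Omega$ by
$$\frac{(C/\sigma)^{s_T/2}}{M_T}\sum_{\Omega}\sqrt{Q'(\hat\Omega=\Omega)}\le\Big(\frac C{\sigma\Gamma}\Big)^{s_T/2}.$$
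This is at most $\delta$ when $\sigma\Gamma\ge C/\delta^2$.

*Swapping two entries.* Now suppose instead that $\sigma N/K$ exceeds a sufficiently large power of $1/\delta$. Let class $1$ be the largest non-outlier class. Some $l\in\{0,2,\dots,K\}$ has $n_l\ge N/K$.

Put $\eta=c\delta$ with $c$ small. An estimator can add noise itself, so we may replace $\sigma$ by $\eta\sigma$. Thus we may assume $\sigma\le\eta$ and $\sigma n_l\ge\eta^{-5}$.

Fix $k\ge1$ and $S=\Omega_k$. Say that $j\notin S$ *fits* class $k$ if $|y_j|\le\eta$ and $\operatorname{res}(S\cup\{j\})\le\operatorname{res}(S)+\sigma^2$. Let $E$ be a fixed set of at least $n_l$ entries outside $S$. We claim that, with probability at least $1-C\eta$, at least $1/\eta$ entries of $E$ fit class $k$, and
$$\eta n\le\|y_\parallel\|^2\le n/\eta,\qquad\operatorname{res}(S)\le\eta n/4.\tag{10}$$
The bounds (10) follow from $\|y_S\|^2\sim(1+\sigma^2)\chi_n^2$, $n\ge2$, and $\operatorname{res}(S)\sim\sigma^2\chi_s^2$.

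To count fitting entries, generate $\mathbb U$ from a Gaussian basis $U$ with rows $u_j$. Let $W=U_S^\top U_S$, and let $\hat\theta$ be the least-squares coefficient on $S$. The rank-one update formula gives
$$\operatorname{res}(S\cup\{j\})-\operatorname{res}(S)=\frac{(y_j-u_j^\top\hat\theta)^2}{1+u_j^\top W^{-1}u_j}.\tag{11}$$

Put $\gamma=n/(s+1)\ge1$. The matrix $W$ is independent of $(U_SW^{-1/2},y_S)$. So F4 gives $\|y_\parallel\|^2/\|\hat\theta\|^2\sim\chi^2_{s+1}$. Together with (10), this shows that, except with probability $C\eta$,
$$\eta^2\gamma\le\|\hat\theta\|^2\le\gamma/\eta^2 .$$

Let $\Delta=\operatorname{tr}W^{-1}-\|W^{-1}\|$. We show that $1+\Delta/2\ge\eta\gamma/2$ except with probability $C\eta$. This is trivial for $r=1$, where $\gamma=1$.

For $r\ge2$, let $O$ be an independent uniform $r\times2$ orthonormal frame. Its span contains a unit vector orthogonal to the top eigenvector of $W^{-1}$. So the least eigenvalue of $O^\top W^{-1}O$ is at most the trace of the same compression with that eigencomponent removed. Given $W$, this trace has mean $2\Delta/r$. By F4, the reciprocal of the least eigenvalue has mean at most $2(s+2)$. Jensen's inequality gives $\mathbb E[r/\Delta]\le4(s+2)$. Hence $\Delta\ge\eta r/(s+1)$ except with probability $C\eta$, which suffices.

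Condition on $(y,U_S)$ satisfying these bounds. The rows $u_j$, $j\in E$, are still independent standard Gaussians. Given $u_j^\top\hat\theta$, the Gaussian vector $W^{-1/2}u_j$ has covariance of trace at least $\Delta$. By the Paley–Zygmund inequality, the denominator in (11) is at least $\eta\gamma/2$ with conditional probability at least $1/12$.

If $|y_j|\le\eta$, then both $|y_j|$ and $\sigma\sqrt{\eta\gamma/2}$ are at most $\|\hat\theta\|$. Such an entry therefore fits with probability at least
$$c\,\sigma\sqrt{\eta\gamma}/\|\hat\theta\|\ge c\,\sigma\eta^{3/2},$$
independently of the others. By Chebyshev's inequality, $E$ contains at least $c\eta n_l$ entries with $|y_j|\le\eta$, except with probability $C\eta$. Since $\sigma n_l\eta^{5/2}\ge\eta^{-5/2}$, a second application proves the claim.

Now suppose that $j$ fits class $k$ and that $i\in S$ satisfies $y_i^2\le\|y_S\|^2/n$. Replacing $i$ with $j$ increases the residual by at most $\sigma^2$. By (10), the new value of $\|y_\parallel\|^2$ is at least
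$$\Big(1-\frac1n\Big)\|y_\parallel\|^2-\frac{\operatorname{res}(S)}n-\sigma^2\ge\Big(1-\frac3{2n}\Big)\|y_\parallel\|^2 .$$
By (4) and (5), the replacement multiplies $\Lambda_k$ by at least $e^{-1/2}(1-\frac3{2n})^{n/2}\ge1/8$.

Apply the claim to $k=1$ and $E=\Omega_l$. If $l=0$, let $i$ be the entry of $\Omega_1$ with least $|y_i|$. If $l\ge2$, apply the claim also to $k=l$ and $E=\Omega_1$, and let $i\in\Omega_1$ fit class $l$. By (10), entries of magnitude at most $\eta$ satisfy the condition for removal.

Swapping $i$ with any $j\in\Omega_l$ that fits class $1$ preserves the class sizes and retains at least $1/64$ of the likelihood. So, except with probability $C\eta$, the true partition has posterior probability at most $64\eta$. The probability that an estimator is correct while its output has posterior at most $64\eta$ is itself at most $64\eta$. Every estimator therefore succeeds with probability at most $C\eta+64\eta\le\delta$. ∎

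### Proof of Corollary 1

For $|T|=j$, we have $M_T=(jn)!/(n!)^j\le j^{jn}$. Stirling's formula for $T=[K]$ then gives $K^n/(e\sqrt n)\le\Gamma^s\le K^n$. For $s=1$, it gives $\Gamma\asymp K^nn^{-(K-1)/(2K)}$, which eventually exceeds $d^3$. Also $N/K\ge d/(2K)$. Apply Theorem 1 with $\lambda=\max\{d,\Gamma\}$ and with $\delta\to0$ sufficiently slowly. ∎

### Proof of Theorem 2

(i) We first prove a substitute for Lemma 1:
$$\mathbb P(D\le t\sqrt g)\le C^{g+\ell}\kappa^{-4}(t\sqrt\varphi)^p\qquad(t>0).\tag{12}$$
The entries of $x_B$ are independent Gaussians of variance at least $1/4$, independent of $U=U^k$. The case $I=\emptyset$ is as in Lemma 1.

Otherwise, put $z=U_{S'}\theta$. The columns of $U_{S'}$ in directions orthogonal to $\theta$ are independent of $(x,z)$. Hence
$$D=\mathsf B_{s',n'-1}\operatorname{dist}(x_{S'},\mathbb Rz),$$
with independent factors. Since $x_I=z_I$, the squared distance is a quadratic form in $x_B-z_B$. Its eigenvalues are $1$, repeated $b-1$ times, and $\|z_I\|^2/\|z\|^2=\mathsf B^2_{|I|,n'}$. By F3, it stochastically dominates
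$$\tfrac14\big(\chi_{b-1}^2+\mathsf B^2_{|I|,n'}\chi_1^2\big).$$
Split the exponent as in (2), and use F1, F2, and $n'/|I|\le b+1$. This gives
$$\mathbb E\operatorname{dist}(x_{S'},\mathbb Rz)^{-p}\le C^g\kappa^{-3}b^{-p/2}.$$
Now F2 bounds the probability in (12) by $C^g\kappa^{-3}t^p(gn'/(bs'))^{p/2}$. Equation (3) and $n'/m\le n/s\le\varphi$ give (12).

Run the estimator with $t/\sqrt\varphi$ in its consistency tests. Under **A2'** with fixed coefficients, the data at different coordinates are independent, so the tests of disjoint sets are independent. Thus (12) replaces Lemma 1 in the proof of Lemma 3, and the factors $\sqrt\varphi$ cancel. The counting argument is unchanged.

(ii) Reveal the classes in $[K]\setminus T$. Given its basis, the piece $y_S$ with $S=\Omega_k$ is centered Gaussian with covariance $\Sigma=U_SU_S^\top/r+\sigma^2I$. Its expected Kullback–Leibler divergence from $\mathcal N(0,(1+\sigma^2)I)$ is
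$$-\tfrac12\,\mathbb E\log\det\frac{\Sigma}{1+\sigma^2}\le s\log\frac2\sigma-\frac{\mathbb E\log\det(W/r)}{2(1+\sigma^2)},$$
where $W=U_S^\top U_S$ and we used concavity of the logarithm.

By F4 and $\mathbb E\log\chi_j^2\ge\log(j-1)$, we have $\mathbb E\log\det(W/r)\ge\log(r!/r^r)\ge-r$. The conditional mutual information between $\Omega$ and the data is therefore at most $s_T\log(2/\sigma)+\frac12\sum_{k\in T}r_k$. Fano's inequality over the $M_T$ remaining partitions completes the proof. ∎
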